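# Perfect Partitions Selected from a Random Pool: a Sharp Threshold at $(N/e)^{3/2}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ferreira and Fontanari found that an instance of the number partitioning problem with $N$ positive real entries can make at most about $N/2$ prescribed random partitions perfect. We determine how far this number can be raised when the instance may select its perfect partitions from a pool of $P$ independent, uniformly random ones. A pool of sufficiently large linear size raises it to within $O(\ln^2N)$ of $N$. For any fixed $\epsilon>0$, the optimum stays there as long as $P\le(1-\epsilon)(N/e)^{3/2}$, and exceeds $N$ by an extensive amount once $P\ge(1+\epsilon)(N/e)^{3/2}$. For $P\sim\gamma N^{3/2}$ we obtain its leading term from a one-dimensional variational formula. These statements hold with probability tending to one, and are proved without replicas.

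## I. Introduction

An optimization problem can be examined from two sides. One may fix the instance and look for good configurations, or fix some configurations and look for an instance in which they are good. The second viewpoint comes from Gardner's theory of neural networks [1], and Ferreira and Fontanari [2] brought it to the number partitioning problem. Here an instance is a vector $\mathbf a$ of $N$ strictly positive reals, a partition is a vector $\mathbf s\in\{-1,1\}^N$, and $\mathbf s$ is *perfect* if $\mathbf a\cdot\mathbf s=0$.

According to the replica calculation of Ref. [2], $\alpha N$ independent uniform partitions can be perfect together only up to $\alpha_c=1/2$. This agrees with the counts of Wendel and Cover for points in general position [3]; see also [4]. The value $N/2$ is offered in Ref. [2] as a bound on the number of uncorrelated perfect partitions of any instance. The calculation, however, demands that every given partition be perfect.

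We ask how much is gained by dropping that demand. Let $\mathbf s^1,\dots,\mathbf s^P$ be independent and uniform, which is the balanced case $m=0$ of Ref. [2]. Define

$$
K(\mathbf a)=\{l:\mathbf a\cdot\mathbf s^l=0\},\qquad M=\max_{\mathbf a\in(0,\infty)^N}|K(\mathbf a)| . \tag{1}
$$

For polynomial $P$, all normalized overlaps in the pool are $O(\sqrt{\ln N/N})$ with high probability, that is, with probability tending to one. The selected partitions thus remain nearly orthogonal, like the prescribed ones.

There are two natural benchmarks for $M$. An instance has $N-1$ free parameters up to scale. On the other hand, by Erdős's theorem [5], the largest fraction of all partitions that can be perfect is asymptotically $\sqrt{2/\pi N}$. The benchmarks $N$ and $P\sqrt{2/\pi N}$ meet when $P$ is of order $N^{3/2}$.

To describe this scale, let $S(\sigma)$, for $\sigma\ge1$, be the largest entropy of a distribution on $\{1,2,\dots\}$ with second moment at most $\sigma^2$:

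$$
S(\sigma)=\inf_{\beta>0}\left[\ln Z(\beta)+\beta\sigma^2\right],\qquad Z(\beta)=\sum_{n\ge1}e^{-\beta n^2}. \tag{2}
$$

Let $I(\kappa,\lambda)=\kappa\ln(\kappa/\lambda)-\kappa+\lambda$ for $\kappa\ge\lambda$, and $I=0$ otherwise. Given $\gamma>0$, let $\kappa_\sigma\ge\lambda$ be the solution of

$$
I(\kappa_\sigma,\lambda)=S(\sigma),\qquad \lambda=\frac{\gamma}{\sigma}\sqrt{\frac2\pi}, \tag{3}
$$

and put $\kappa(\gamma)=\sup_{\sigma\ge1}\kappa_\sigma$ and $\gamma_c=e^{-3/2}$.

**Theorem.** *There is an absolute constant $C_0$ such that the following hold as $N\to\infty$.*

*(i) If $\gamma<\gamma_c$ is fixed and $C_0N\le P\le\gamma N^{3/2}$, then $|M-N|\le C(\gamma)\ln^2N$ with high probability.*

*(ii) If $P/N^{3/2}\to\gamma\in(0,\infty)$, then $M/N\to\kappa(\gamma)$ in probability. Moreover, $\kappa(\gamma)=1$ for $\gamma\le\gamma_c$ and $\kappa(\gamma)>1$ for $\gamma>\gamma_c$.*

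*(iii) If $P/N^{3/2}\to\infty$, then $M/(P\sqrt{2/\pi N})\to1$ in probability.*

Selection therefore improves the value $N/2$ by a factor of two, and by no more until the pool reaches the size $(N/e)^{3/2}$.

The closest earlier result we know is that of Ferber, Sah, Sawhney and Zhu [6]. They locate, up to a factor $N^{o(1)}$, the pool size at which some $(1-\delta)N$ random sign vectors become linearly dependent, and their exponent tends to $3/2$ as $\delta\to0$. A balance between entropy and probability similar to Eq. (3) occurs for random integer programs in which all constraints must be met [7].

Our main difficulty is to control all real instances, which requires counting those with many perfect partitions. This is the subject of inverse Littlewood–Offord theory [8–10]. The estimates in those works leave undetermined a factor at least exponential in $N$, and it is this factor that fixes $\gamma_c$.

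In Sec. II we count such instances with the exact exponential rate. In Sec. III we analyze Eq. (3) and prove the upper bounds. The lower bounds come from two constructions, given in Sec. IV. Section V discusses the transition and what remains open.

## II. Entropy of degenerate instances

The function $S$ is continuous and $S(1)=0$. For $\sigma>1$ the infimum in Eq. (2) is attained, at the $\beta$ for which $e^{-\beta n^2}/Z$ has second moment $\sigma^2$. Also,

$$
\ln\left[(\sigma-1)\sqrt{\pi e/2}\right]\le S(\sigma)\le\ln\left[\sigma\sqrt{\pi e/2}\right]. \tag{4}
$$

The upper bound follows from $Z\le\frac12\sqrt{\pi/\beta}$ with $\beta=1/(2\sigma^2)$. For the lower bound, round $(\sigma-1)|G|$ upwards, where $G$ is a standard Gaussian, and compare with its differential entropy. In particular, $S(\sigma)=\ln\sigma+O(1)$.

Let $p$ be an odd prime and let $\langle\cdot\rangle$ be the uniform average over $\xi\in\mathbb F_p$. For a sequence $\mathbf a=(a_1,\dots,a_t)$ of nonzero residues, put

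$$
\varphi_x(\xi)=\tfrac12\sin^2\frac{\pi x\xi}{p},\qquad \psi=\sum_{j\le t}\varphi_{a_j},\qquad h(z)=\langle e^{-\psi/z^2}\rangle,\qquad r_p(\mathbf a)=h(1).
$$

The function $h$ increases with $z$ and decreases when an entry is appended. Fourier inversion, the substitution $\xi\to\xi/2$, and $|\cos u|\le e^{-(\sin^2u)/2}$ give

$$
\Pr(\mathbf a\cdot\mathbf s\equiv0 \bmod p)\le r_p(\mathbf a). \tag{5}
$$

Hölder's inequality and comparison of the sum with an integral give, as $t/z^2\to\infty$,

$$
h(z)\le\langle e^{-t\varphi_1/z^2}\rangle\le\frac1p+(1+o(1))\,z\sqrt{\frac2{\pi t}} . \tag{6}
$$

**Proposition.** *For every $\epsilon>0$ there is $C$ with the following property. Let $N\ge C$, $\sigma\ge1$, $\rho=\sigma^{-1}\sqrt{2/\pi N}$ and $p\ge C/\rho$. Then*

$$
\#\{\mathbf a\in(\mathbb F_p\setminus\{0\})^N:r_p(\mathbf a)\ge\rho\}\le(Np\rho)^{C\ln(1/\rho)}\,2^Ne^{NS((1+\epsilon)\sigma)} . \tag{7}
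$$

The proof reveals the entries one at a time and follows a functional that plays the role of $\sum_ja_j^2$. We show that appending a residue is, in a suitable sense, no cheaper than appending an integer.

Fix a small $\epsilon$. Let $L=\lceil1/\epsilon\rceil$, define $U$ by $e^{-3U/16}=\epsilon/(2L)$, and take $\eta<e^{-U}$ sufficiently small in terms of $\epsilon$. Call a sequence *regular* if

$$
h(1)\ge\frac1{\epsilon p}\qquad\text{and}\qquad h(2L)\le\eta .
$$

By Eq. (6), if $C$ is large, there is $t_0(\epsilon)$ such that every prefix of length at least $t_0$ of a sequence counted in Eq. (7) is regular.

In Secs. II A and II B the sequence is regular, and the constants in $O(\epsilon)$ are absolute. We write $\langle\cdot\rangle_z$ for the average with weight $e^{-\psi/z^2}/h(z)$. An overbar denotes the average over $z\in[L,2L]$ with measure $dz/(z\ln2)$.

### A. Growth of level sets

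Let $D(z)=2\langle\min(\psi/z^2,U)\rangle_z$. We claim that

$$
h(z)\ge(1-O(\epsilon))\,z\,h(1)\quad(L\le z\le2L),\qquad\qquad \overline D\ge1-O(\epsilon). \tag{8}
$$

Following Halász [11], let $g(r)$ be the density in $\mathbb F_p$ of the set $\{\sqrt\psi\le r\}$. Put $R=L\sqrt U$ and note that $g(R)\le e^Uh(L)<1$. The function $\sqrt\psi$ is subadditive. Hence the Cauchy–Davenport inequality gives $g(kr)\ge k[g(r)-1/p]$ for positive integers $k$ with $kr\le R$. The truncated average

$$
h_R(z)=\langle e^{-\psi/z^2}\mathbf 1_{\psi\le R^2}\rangle=\int_0^\infty g\big(\min(z\sqrt y,R)\big)e^{-y}\,dy
$$

therefore satisfies $h_R(kz)\ge k[h_{R/k}(z)-1/p]$.

Suppose $k\ge2$, $z\ge1$ and $kz\le2L$. Wherever $\psi>R^2/k^2$ we have $e^{-\psi/z^2}\le e^{-3U/16}e^{-\psi/(kz)^2}$. Adding the two ranges of $\psi$ yields

$$
\tilde h(z)\le\frac{1+\epsilon}{k}\,\tilde h(kz)+\frac1p\qquad\text{for both }\tilde h=h\text{ and }\tilde h=h_R . \tag{9}
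$$

The first claim in Eq. (8) follows by comparing $h(1)$ with $h(\lfloor z\rfloor)$.

For the second claim, suppose first that $h_R(L)<h(L)/2$. The event $\psi>R^2$ then has weight above $1/2$ at $z=L$, and its weight increases with $z$. Thus $D(z)\ge U/4\ge1$ on $[L,2L]$.

Otherwise $h_R(L)\ge1/(2\epsilon p)$. Conditioning on $\psi\le R^2$ lowers the mean of an increasing function of $\psi$, so $D(z)\ge z\,\partial_z\ln h_R(z)$ for $z\ge L$. Integrating and using Eq. (9) with $k=2$, we get $\overline D\ge\log_2[h_R(2L)/h_R(L)]\ge1-O(\epsilon)$.

### B. Cost of a new entry

Let $X\subset\{1,\dots,(p-1)/2\}$ have $n$ elements, where $1\le n\le\eta/h(2L)$. Write $\varphi_X=\sum_{x\in X}\varphi_x$ and $\Sigma_n=1^2+\dots+n^2$. We show that, for $z\in[L,2L]$ and $A\in\{1,2\}$,

$$
\frac{4\langle\varphi_X\rangle_z}{\pi h(z)^2}\ge\frac{\Sigma_n}{(1+\epsilon)A^2}\left[D(z)+2-\frac2A-O(\epsilon)\right]. \tag{10}
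$$

Set

$$
b=2n+1,\quad v=\frac{2\Sigma_n}b=\frac{b^2-1}{12},\quad k=\left\lceil\frac{A^2}{4\pi v\,h(z)^2}\right\rceil,\quad y=\frac{16k}{b}\varphi_X,\quad F=\Big(1-\frac y{2k}\Big)^{2k}.
$$

Since $k\ge3/(8\pi\eta^2)$, our choice of $\eta$ makes $k$ as large as we need in terms of $\epsilon$.

The function $1-y/2k$ is the Fourier transform of the uniform distribution on $X\cup(-X)\cup\{0\}$. So $\langle F\rangle$ is the probability that $2k$ independent samples from this set sum to zero. Lev's rearrangement theorem [12] states that, among all subsets of $\mathbb F_p$ with $2n+1$ elements, this probability is largest for $\{-n,\dots,n\}$.

For that interval the sum, taken in $\mathbb Z$, has a symmetric unimodal law. Nonzero multiples of $p$ thus have total probability at most $1/p$, and

$$
\langle F\rangle\le\frac1p+\int_{-1/2}^{1/2}\left(\frac{\sin\pi bu}{b\sin\pi u}\right)^{2k}du\le\frac1p+\frac{1}{\sqrt{4\pi kv}}+\frac{2\cdot4^{-k}}{b}\le\left[\frac1A+O(\epsilon)\right]h(z). \tag{11}
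$$

Here the ratio of sines is at most $e^{-2\pi^2vu^2}$ for $|u|<1/b$, because all nonzero Taylor coefficients of $\ln(\sin x/x)$ are negative. Elsewhere its modulus is at most $1/(2b|u|)$.

Next, for every $\xi$,

$$
y\ge\min(\psi/z^2,U)+1-(1+\epsilon)\,e^{\psi/z^2}F .
$$

This is immediate if $y\ge U+1$. Otherwise $(1+\epsilon)F\ge e^{-y}$, since $k$ is large, and it follows from $e^x\ge1+x$. Taking $\langle\cdot\rangle_z$ and using Eq. (11) gives $\langle y\rangle_z\ge D(z)/2+1-1/A-O(\epsilon)$. Since $16k/b\le2(1+\epsilon)A^2/(\pi\Sigma_nh(z)^2)$, Eq. (10) follows.

We draw two consequences. Let $n_0=\lfloor\eta/h(2L)\rfloor$, so that $1\le n_0<p/2$. Let $\mathcal X$ consist of $n_0$ elements of $\{1,\dots,(p-1)/2\}$ with the smallest values of $\langle\varphi_x\rangle_{2L}$. We call the residues in $\pm\mathcal X$ *ordinary* for the given sequence. Appending $x$ multiplies $h(z)$ by

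$$
\langle e^{-\varphi_x/z^2}\rangle_z\le1-(1-\epsilon)\langle\varphi_x\rangle_z/z^2 . \tag{12}
$$

First, if $x\neq0$ is not ordinary, Eq. (10) with $A=2$ gives $\langle\varphi_x\rangle_{2L}\ge\langle\varphi_{\mathcal X}\rangle_{2L}/n_0\ge c\eta^2$. Appending such an $x$ multiplies $h(2L)$ by at most $1-c(\epsilon)$, where $c(\epsilon)>0$.

Second, define

$$
V=\frac2\pi\,\overline{z^2/h(z)^2},
$$

and let $\Delta_x\ge0$ be the increase of $V$ when $x$ is appended. By Eq. (12), $\Delta_x$ is at least $(1-\epsilon)$ times the $z$-average of $4\langle\varphi_x\rangle_z/(\pi h(z)^2)$. Equation (10) with $A=1$ and Eq. (8) then give

$$
\sum_{x\in X}\Delta_x\ge\theta\,\Sigma_{|X|}\quad\text{for all }X\subset\mathcal X,\qquad\theta=1-O(\epsilon).
$$

List the numbers $\Delta_x/\theta$, $x\in\mathcal X$, as $d_1\le d_2\le\cdots$. All partial sums of $d_i-i^2$ are nonnegative, and $e^{-\beta i^2}\ge e^{-\beta d_i}[1+\beta(d_i-i^2)]$. The weights $e^{-\beta d_i}$ are nonincreasing, so summation by parts gives

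$$
\sum_{x\text{ ordinary}}e^{-\beta\Delta_x/\theta}\le2Z(\beta)\qquad\text{for every }\beta>0. \tag{13}
$$

### C. Summation over instances

Consider a sequence counted in Eq. (7). Call a position $j$ *exceptional* if $j\le t_0$, or if $a_j$ is not ordinary for $(a_1,\dots,a_{j-1})$. Since $h(2L)$ never falls below $\rho$, there are $O_\epsilon(\ln(1/\rho))$ exceptional positions. (Setting aside the few entries that lower the concentration sharply is an idea of Tao and Vu [8].)

For a fixed set $J$ of exceptional positions, sum over the entries one at a time. By Eq. (13),

$$
\sum_{\mathbf a}e^{-\beta V(\mathbf a)/\theta}\le p^{|J|}\,[2Z(\beta)]^{N-|J|}.
$$

By Eq. (8), every counted sequence has $V(\mathbf a)/\theta\le N\sigma'^2$, where $\sigma'=(1+C_1\epsilon)\sigma$ for an absolute $C_1>0$. Choose $\beta$ to attain $S(\sigma')$ in Eq. (2). The number of sequences with the given $J$ is then at most $2^Ne^{NS(\sigma')}(p/2Z)^{|J|}$.

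It remains to bound $Z$ from below. By Eq. (2), $\beta(\sigma'^2-\sigma^2)\le S(\sigma')-S(\sigma)=O(1)$. Hence $\ln Z=S(\sigma')-\beta\sigma'^2\ge\ln\sigma-O_\epsilon(1)$, and $p/Z=O_\epsilon(p\rho\sqrt N)$. Summing over the $N^{O_\epsilon(\ln(1/\rho))}$ sets $J$ and renaming $\epsilon$ proves the Proposition.

## III. Upper bound to the number of perfect partitions

### A. The variational formula

Let $\omega(\sigma)=\ln[\sigma\sqrt{\pi e/2}]-S(\sigma)$. By Eq. (4), $0\le\omega(\sigma)=O(1/\sigma)$. With $\lambda$ as in Eq. (3) and $\kappa\ge\lambda$, substitution gives

$$
S(\sigma)-I(\kappa,\lambda)=\ln\frac\gamma{\gamma_c}+(\kappa-1)\ln\lambda-(\kappa\ln\kappa-\kappa+1)-\lambda-\omega(\sigma). \tag{14}
$$

As $\sigma\to\infty$ this tends to $+\infty$ for $\kappa<1$ and to $-\infty$ for $\kappa>1$. Thus $\kappa_\sigma\to1$ and $1\le\kappa(\gamma)<\infty$. At $\kappa=1$ the expression is negative for every $\sigma$ if $\gamma\le\gamma_c$, and positive for large $\sigma$ if $\gamma>\gamma_c$. This proves the second sentence of (ii).

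Write $\Phi(\kappa,\gamma)=\sup_\sigma[S(\sigma)-I(\kappa,\lambda)]$. Then, for all $\gamma'$ close enough to $\gamma$,

$$
\Phi(\kappa,\gamma')<0\qquad\text{if }\kappa>\kappa(\gamma),\quad\text{or if }\kappa=1\text{ and }\gamma<\gamma_c . \tag{15}
$$

In the first case, Eq. (14) confines the supremum to a compact range of $\sigma$, where continuity applies. In the second case, $\Phi\le\ln(\gamma'/\gamma_c)$.

We shall also use

$$
\kappa(\gamma)\sim\gamma\sqrt{2/\pi}\qquad(\gamma\to\infty). \tag{16}
$$

The value $\sigma=1$ gives the lower bound. For $\sigma\le\gamma$, the inequality $I\ge(\sqrt\kappa-\sqrt\lambda)^2$ gives $\sqrt{\kappa_\sigma}\le\sqrt\lambda+O(\sqrt{\ln\gamma})$. For $\sigma>\gamma$ we have $\lambda<1$, and Eq. (14) gives $\kappa_\sigma=O(\ln\gamma)$.

### B. From real instances to residues

Let $P\le\gamma N^{3/2}$. Call $K\subset\{1,\dots,P\}$ *closed* if $K=K(\mathbf a)$ for a real vector $\mathbf a$ with no zero entry, and *positive* if $\mathbf a$ can be chosen positive. Thus $M$ is the largest size of a positive set.

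As in Ref. [13], we sort subspaces by how many sign vectors they contain. Fix a small $\delta>0$ and put $\rho_0=e^{-\delta N/\ln N}$. Call $K$ *thick* if the span of $\{\mathbf s^l:l\in K\}$ contains at least a fraction $\rho_0$ of all sign vectors, and *thin* otherwise.

The span of any $K$ is generated by at most $N$ of its members. Conditioning on these members gives, for large $N$,

$$
\Pr(\text{some thin }K\text{ has }|K|\ge N+t)\le(P+1)^N(P\rho_0)^t\le e^{-N},\qquad t=\lceil3\delta^{-1}\ln^2N\rceil. \tag{17}
$$

Now let $K$ be closed and thick, and let $E_K$ be the orthogonal complement of its span, of dimension $d$. A subspace of dimension $N-d$ contains at most $2^{N-d}$ sign vectors [14], so $d\le\log_2(1/\rho_0)=o(N)$. Therefore $E_K$ meets at most $2\sum_{i<d}\binom{N-1}{i}=e^{o(N)}$ open orthants [3].

Reversing one coordinate in all partitions preserves the law of the pool, as well as closedness and thickness. Averaging over the $2^N$ reversal patterns gives, for each index set $K$,

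$$
\Pr(K\text{ positive and thick})\le2^{-N}e^{o(N)}\Pr(K\text{ closed and thick}). \tag{18}
$$

Call a pair consisting of a prime $p$ and a vector $\mathbf a\in(\mathbb F_p\setminus\{0\})^N$ *admissible* if

$$
r_p(\mathbf a)\ge\rho_0\qquad\text{and}\qquad N^4\le p\,r_p(\mathbf a)\le4N^4 .
$$

This notion does not depend on the pool. We claim that every closed thick $K$ equals $\{l:\mathbf a\cdot\mathbf s^l\equiv0\bmod p\}$ for some admissible pair.

By Cramer's rule, $E_K$ has an integer basis with entries of modulus at most $N!$. Since $K$ is closed, $E_K$ lies in none of the hyperplanes $a_j=0$ or $\mathbf a\cdot\mathbf s^l=0$, $l\notin K$. Some combination of the basis with coefficients in $\{0,\dots,P+N\}$ avoids them all. We obtain an integer vector $\mathbf a$ with no zero entry, $K(\mathbf a)=K$, and $\sum_j|a_j|\le e^{2N\ln N}$.

Let $W=\sum_ja_jY_j$, where the $Y_j$ are independent differences of two independent Poisson variables of mean $1/8$. Fourier inversion shows that $r_p(\mathbf a)=\Pr(p\mid W)$. Put $r=\Pr(W=0)$. Letting $p\to\infty$ in Eq. (5) and using thickness gives $r\ge\rho_0$.

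Choose $p$ uniformly among the primes in $[Q,2Q]$, where $Q=N^4/r$. There are at least $Q/(2\ln Q)$ of them, so a nonzero integer $w$ is divisible by $p$ with probability at most $2\ln|w|/Q$. The probability that $p$ divides some $a_j$ or some nonzero $\mathbf a\cdot\mathbf s^l$ is therefore $O(N^{5/2}\ln N/Q)=o(1)$. Likewise, the nonnegative quantity $\Pr(p\mid W)-r$ has mean $O(N\ln N/Q)=o(r)$. Hence some prime divides none of these integers and has $r\le r_p(\mathbf a)\le2r$. This proves the claim.

### C. First moment

Group the admissible pairs by $p$ and by the least $\sigma\in\{(1+\epsilon)^i:i\ge0\}$ for which $r_p(\mathbf a)\ge\rho=\sigma^{-1}\sqrt{2/\pi N}$. Since $p\le4N^4/\rho_0$, there are $e^{o(N)}$ groups. In each group $r_p(\mathbf a)\le(1+\epsilon)\rho$; for $i=0$ this follows from Eq. (6).

In a nonempty group, $\rho\ge\rho_0/2$ and $N^4/2\le p\rho\le4N^4$. By the Proposition, the group has at most

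$$
2^N\exp\{N[S((1+\epsilon)\sigma)+O_\epsilon(\delta)]\}
$$

members. By Eq. (5) and the Chernoff bound, each member is orthogonal modulo $p$ to at least $\kappa N$ partitions of the pool with probability at most $e^{-NI(\kappa,(1+\epsilon)\lambda)}$. The factor $2^N$ cancels against Eq. (18), leaving

$$
\Pr(\text{some positive thick }K\text{ has }|K|\ge\kappa N)\le\exp\Big\{N\big[\Phi(\kappa,(1+\epsilon)^2\gamma)+O_\epsilon(\delta)+o(1)\big]\Big\}. \tag{19}
$$

In either case of Eq. (15), we choose $\epsilon$ and then $\delta$ small enough to make this exponentially small. Together with Eq. (17), the case $\kappa=1$ proves the upper bound in (i). The case $\kappa>\kappa(\gamma)$ gives $\Pr(M\ge\kappa N)\le e^{-cN}$, also after a slight increase of $\gamma$. This proves the upper bound in (ii).

For (iii), cut the pool into blocks of $\lfloor\gamma N^{3/2}\rfloor$ partitions, the last possibly shorter. The optimum $M$ is at most the sum of the block optima. For $\kappa>\kappa(\gamma)$, the expected excess of a block optimum over $\kappa N$ is $o(1)$. Markov's inequality gives $M\le(1+o(1))\kappa P/(\gamma\sqrt N)$ with high probability. Taking $\gamma$ large and using Eq. (16) completes the upper bound.

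## IV. Construction of instances

### A. Integer instances

Suppose that $\mathbf a$ has bounded positive integer entries, an even sum, a positive fraction of ones, and $N^{-1}\sum_ja_j^2\to\sigma^2$. Then

$$
\rho:=\Pr(\mathbf a\cdot\mathbf s=0)=\int_{-1/2}^{1/2}\prod_j\cos(\pi a_ju)\,du\sim\frac1\sigma\sqrt{\frac2{\pi N}}. \tag{20}
$$

Indeed, the ones bound the modulus of the integrand by $e^{-cNu^2}$, so dominated convergence applies after rescaling $u$ by $\sqrt N$. Taking $(1,\dots,1)$ or $(2,1,\dots,1)$, according to the parity of $N$, proves the lower bound in (iii).

For (ii) we combine a second moment with concentration, following Frieze [15]. Let $\kappa<\kappa(\gamma)$ and choose $\sigma>1$ with $\kappa<\kappa_\sigma$. Increasing $\kappa$ if necessary, we have $\kappa>\lambda$ and $I(\kappa,\lambda)<S(\sigma)$.

Truncate the optimal distribution in Eq. (2) to $\{1,\dots,B\}$, and let $\sigma$ and $\lambda$ now refer to the truncated distribution. For large $B$ we still have $\kappa>\lambda$, and its entropy still exceeds $I=I(\kappa,\lambda)$. Take an instance with these limiting frequencies and an even sum. Among its permutations, choose greedily a family $\mathcal F$ with mutual Hamming distances at least $\zeta N$. For small $\zeta>0$ we have $|\mathcal F|\ge e^{N(I+c)}$ with $c>0$.

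Let $k=\lceil\kappa N\rceil$. Each member of $\mathcal F$ has $P\rho\sim\lambda N$ by Eq. (20). Since $k^2/P$, $P\rho^2$ and $k\rho$ are all $O(\sqrt N)$,

$$
\Pr(|K(\mathbf a)|=k)=q\,e^{O(\sqrt N)},\qquad q=\frac{(P\rho)^ke^{-P\rho}}{k!}=e^{-NI+o(N)} .
$$

Two distinct members $\mathbf a,\mathbf a'$ have equal sums and differ in at least $\zeta N$ places. So some pair of values $(x,x')$ with $x>x'$ occurs as $(a_j,a_j')$ at least $\zeta N/(2B^3)$ times, and so does some pair with $x<x'$. These two pairs are linearly independent. Once all other signs are fixed, the equations $\mathbf a\cdot\mathbf s=\mathbf a'\cdot\mathbf s=0$ determine the sum of the signs on each of the two blocks. Their joint probability is thus $\rho_2=O(1/N)$.

Summing over the number $j$ of common perfect partitions, we get

$$
\begin{aligned}
\Pr\big(|K(\mathbf a)|=|K(\mathbf a')|=k\big)&\le\sum_{j\le k}\frac{(P\rho_2)^j}{j!}\frac{(P\rho)^{2k-2j}}{(k-j)!^2}(1-2\rho+\rho_2)^{P-2k}\\
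&\le q^2\exp\left[P\rho_2\Big(\frac k{P\rho}\Big)^2+O(\sqrt N)\right]=q^2e^{O(\sqrt N)} .
\end{aligned}
$$

As $q|\mathcal F|$ is exponentially large, the second moment method gives $\Pr(M\ge k)\ge e^{-O(\sqrt N)}$.

Changing one partition changes $M$ by at most one, and the event $M\ge k$ is certified by $k$ partitions. Talagrand's inequality [16] states that for such a function

$$
\Pr(M\le k-t\sqrt k)\,\Pr(M\ge k)\le e^{-t^2/4}.
$$

With $t=N^{1/3}$ we obtain $M\ge\kappa N-o(N)$ with high probability. This completes (ii).

### B. Pools of linear size

It remains to find $N-O(\ln^2N)$ perfect partitions in a pool of size $C_0N$. We read the partitions in order, accept those that are nearly perfect, and adjust the instance in stages. Entries are frozen during a stage as in the walk of Lovett and Meka [17].

Start from $\mathbf a=(1,\dots,1)$. At the beginning of a stage, $\mathbf a\in[\frac12,\frac32]^N$, and $N-d$ accepted partitions are perfect. Let $E$ be a $d$-dimensional subspace orthogonal to them. We stop when $d<C_2\ln^2N$. Otherwise we put

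$$
\ell=\ln\frac N{\epsilon d},\qquad k=\lfloor c_1d/\ell\rfloor,\qquad\tau=\max\{\tau_0,\ \epsilon\,d^{3/4}N^{-1/4}\},
$$

where $\tau_0,C_2$ are large absolute constants and $c_1,\epsilon$ are small ones.

Read new partitions until $k$ of them satisfy $|\mathbf a\cdot\mathbf s|\le\tau$, and let these be the rows of a matrix $T$. By the Berry–Esseen theorem, if $\tau_0$ is large, each partition is accepted with probability at least $c\tau/\sqrt N\ge ce^{-\ell}$. Given the past, the law of $T$ thus has density at most $e^{O(k\ell)}$ with respect to the uniform law.

For $|J|\le k$, let $\Pi_J$ be the orthogonal projection onto $E_J=\{\mathbf v\in E:v_j=0\text{ for }j\in J\}$, whose dimension lies between $d/2$ and $d$. If $T$ is uniform and $\mathbf u$ is a fixed unit vector, $T^{\mathsf T}\mathbf u$ has independent centered subgaussian entries of variance one. The Hanson–Wright inequality [18] gives

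$$
\Pr\Big(\big|\,|\Pi_JT^{\mathsf T}\mathbf u|^2-\dim E_J\big|>d/8\Big)\le2e^{-cd}.
$$

Take a union bound over a $\frac14$-net of $9^k$ vectors $\mathbf u$ and over the at most $(eN/k)^k$ sets $J$, and multiply by the density $e^{O(k\ell)}$. For small $c_1$ these factors total at most $e^{cd/2}$. Hence, except with probability $2e^{-cd/2}$,

$$
T\,\Pi_JT^{\mathsf T}\succeq\frac d4\,\mathrm{Id}\qquad\text{for all }|J|\le k. \tag{21}
$$

Let $\mathbf b=T\mathbf a$ at the start of the stage, so that $|\mathbf b|\le\tau\sqrt k$. Move the instance for unit time, with velocity the shortest $\mathbf v\in E_J$ satisfying $T\mathbf v=-\mathbf b$. Here $J$ is the set of entries whose displacement in this stage has reached $2\tau/\sqrt d$ in modulus. By Eq. (21) the speed is at most $2\tau\sqrt{k/d}$, which in turn keeps $|J|\le k$. At the end, all accepted partitions are perfect and no entry has moved by more than $2\tau/\sqrt d$.

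The sequence of values of $d$ is deterministic. There are $O(i+\ln(1/\epsilon))$ stages with $2^{-i-1}<d/N\le2^{-i}$. In each of them an entry moves by at most $2\tau_0/\sqrt d+2\epsilon\,2^{-i/4}$. Its total displacement is therefore $O(\tau_0C_2^{-1/2})+O(\epsilon\ln(1/\epsilon))$. We choose $\epsilon$ and $C_2$ to make this less than $1/2$, so the instance stays in $[\frac12,\frac32]^N$. The failure probabilities of the $O(\ln^2N)$ stages sum to $o(1)$.

Finally, the stages of index $i$ accept at most $2^{-i}N$ partitions. The waiting times are dominated by independent geometric variables with means $O(\min\{\sqrt N,2^{3i/4}/\epsilon\})$. Their sum over all stages has mean $O(N)$ and variance $O(N^{3/2})$. By Chebyshev's inequality, at most $C_0N$ partitions are read with high probability. This proves the lower bound in (i) and completes the proof of the Theorem.

## V. Conclusion

The value $\alpha_c=1/2$ of Ref. [2] measures the price of positivity when every partition is imposed. A linear amount of choice removes that price to leading order. To go appreciably beyond its $N$ degrees of freedom, an instance must use arithmetic coincidences, and these become available at $P\sim(N/e)^{3/2}$. Above that point, instances with bounded integer entries come within any prescribed fraction of the optimum.

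The transition is continuous, with a logarithmic singularity. Let $u=\ln(\gamma/\gamma_c)$ be small and positive. By Eq. (14), a root $\kappa_\sigma>1$ requires $\lambda<u$, and hence satisfies $\kappa_\sigma-1\le u/\ln(1/u)$. The choice $\lambda=u/\ln(1/u)$ attains this asymptotically, since $\omega(\sigma)=O(\lambda)$. Thus

$$
\kappa(\gamma)-1\sim\frac{u}{\ln(1/u)}\qquad(\gamma\downarrow\gamma_c).
$$

We have not decided whether $M$ equals exactly $N-1$ on the plateau, nor found the least linear pool size at which the plateau begins. The unbalanced ensembles of Ref. [2] also remain open, because Eq. (18) uses the sign symmetry of uniform partitions.
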